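# Sharp bounds on the number of cuts in simple bilevel variational problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A convex function is minimized over the $\varepsilon$-solutions, in the sense of Minty, of a variational inequality with a continuous monotone operator $G$ on a convex compact set $C\subset\mathbb R^n$. Cutting plane methods keep finitely many of the constraints, so the lower bound they provide corresponds to an inexactness larger than $\varepsilon$. We determine this inexactness for the best possible choice of $m<n$ cuts. If $\langle G(x)-G(y),x-y\rangle\le\Lambda$ on $C$ and $\varepsilon\le\Lambda/400$, its worst-case value is exactly
$$\varepsilon+\tfrac1n\sqrt{2(n-m)(n-m+1)\Lambda\varepsilon}.$$
For $L$-Lipschitz operators, sets of diameter at most $D$ and $\varepsilon\le LD^2/108$, we determine the worst-case excess over $\varepsilon$ within a factor $27$. In this range, the guarantee $2D\sqrt{L\varepsilon}$ of Bigi and Tomassini cannot be improved by more than a constant factor with at most $\min\{n/2,LD^2/\varepsilon\}$ cuts, however they are chosen. Strongly convex objective functions are treated as well.

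**Keywords:** Bilevel problem; Variational inequalities; Cutting planes; Minty gap function; Lower bounds

## 1. Introduction

Selecting an equilibrium according to a convex criterion leads to the simple bilevel problem
$$\min\{f(x)\mid x\in C,\ \langle G(x),y-x\rangle\ge0\ \ \forall y\in C\},\tag{OPVI}$$
with a convex compact set $C\subset\mathbb R^n$, a convex function $f$ and a continuous monotone operator $G$.

Iterative regularization methods for (OPVI) are analyzed in [1, 2], and exact penalization is used in [3] for affine operators. Bigi and Tomassini [4] extended exact penalization to nonlinear operators; see [5] for their later work on semi-infinite programs. They require the Minty gap of $x$ to be at most $\varepsilon$, which amounts to one linear inequality, or cut, for each point of $C$. As in [6], their algorithms keep a finite set of cuts and enlarge it at each iteration. The first algorithm evaluates the Minty gap function. The other two avoid this and guarantee, at termination or in the limit, the inexactness $2D\sqrt{L\varepsilon}$, where $L$ is the Lipschitz constant of $G$ and $D$ is the diameter of $C$. The number of cuts drives the running times reported in [4], but no bound on it is given there.

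Specific rules for generating cuts have been studied extensively. Kelley's rule may need exponentially many iterations [7, Section 3.3.2], while dimension-free rates hold for strongly convex objectives [8]. Choosing the cuts so as to maximize the resulting lower bound is proposed in [9] for nonconvex semi-infinite programs.

Two general facts are known about the best choice in the convex case. First, $n$ suitable cuts reproduce the optimal value [10, 11]. Second, approximate Carathéodory theorems [12, 13, 14] give an error of order $m^{-1/2}$ with $m$ cuts. The examples showing that these theorems are tight [14, 15] involve arbitrary finite families of vectors. They do not settle the question for (OPVI), whose cuts are indexed by a convex set and tied together by monotonicity. Indeed, one cut is exact whenever $G$ is affine. We are not aware of an earlier lower bound for (OPVI) that covers every choice of the cuts.

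This paper provides such lower bounds, together with matching upper bounds. We measure a set of cuts by the smallest $\eta$ such that the value of the relaxation is at least the optimal value of the problem with inexactness $\eta$. The results for the best $m$ cuts are the following.

* Let $\langle G(x)-G(y),x-y\rangle\le\Lambda$ on $C$, $m<n$ and $\varepsilon\le\Lambda/400$. The supremum of $\eta-\varepsilon$ over all instances is exactly $\frac1n\sqrt{2(n-m)(n-m+1)\Lambda\varepsilon}$ (Theorems 3 and 5).
* Let $G$ be $L$-Lipschitz, $m<n$ and $\varepsilon\le LD^2/108$. Within a factor $27$, the supremum is $\min\{2(1-\frac mn)D\sqrt{L\varepsilon},\ LD^2(\frac1m-\frac1n)^{1/2}\}$ (Theorem 7).
* Let $G$ be $L$-Lipschitz and let $f$ be $\mu$-strongly convex with oscillation at most $\mu D^2$ on $C$. If the dimension is unrestricted, $\varepsilon\le LD^2/144$ and $\Delta\le D\sqrt{L\varepsilon}/24$, then the worst-case number of cuts needed for $\eta\le\varepsilon+\Delta$ has order $L^2D^4\varepsilon/(\Delta(\Delta+2\varepsilon)^2)$ (Theorem 8).

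Thus one cut already gives an inexactness of order $D\sqrt{L\varepsilon}$, and in high dimension $LD^2/\varepsilon$ cuts may gain no more than a constant factor over it. The upper bounds are existence results about the value of the relaxation. The lower bounds also apply to its minimizers, and hence to the iterates of all the algorithms in [4].

Section 2 introduces the framework and shows how to replace several cuts by one. Section 3 computes the exact worst case. Section 4 deals with Lipschitz operators, and Section 5 draws the consequences for algorithms.

## 2. Bilevel variational problem and its relaxations

An *instance* is a triple $(C,f,G)$ satisfying the assumptions of [4]:

* **(A1)** $C\subset\mathbb R^n$ is nonempty, convex and compact;
* **(A2)** $f:\mathbb R^n\to\mathbb R$ is convex;
* **(A3)** $G:\mathbb R^n\to\mathbb R^n$ is continuous and monotone.

### 2.1. Framework and tools

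The Stampacchia gap function, the Minty gap function and its approximation through a nonempty finite set of cuts $B\subseteq C$ are
$$\psi^S(x)=\max_{y\in C}\langle G(x),x-y\rangle,\qquad \psi^M(x)=\max_{y\in C}\langle G(y),x-y\rangle,\qquad \psi^M_B(x)=\max_{y\in B}\langle G(y),x-y\rangle .$$
They satisfy $\psi^M_B\le\psi^M\le\psi^S$. A variational inequality with a continuous operator on a nonempty convex compact set has a solution [16, Corollary 2.2.5], so $\psi^M$ vanishes at some point of $C$.

For $\varepsilon>0$, the optimal values of the inexact problem and of its relaxation are
$$v(\varepsilon)=\min\{f(x)\mid x\in C,\ \psi^M(x)\le\varepsilon\},\qquad v_B(\varepsilon)=\min\{f(x)\mid x\in C,\ \psi_B^M(x)\le\varepsilon\}.$$

**Definition 1.** The *inexactness of $B$* and the *best inexactness with $m$ cuts* are
$$\eta(\varepsilon,B)=\min\{\psi^M(x)\mid x\in C,\ f(x)\le v_B(\varepsilon)\},\qquad \eta_m(\varepsilon)=\inf_{1\le|B|\le m}\eta(\varepsilon,B).$$

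For $\eta>0$, the inequality $\eta(\varepsilon,B)\le\eta$ is equivalent to $v(\eta)\le v_B(\varepsilon)\le v(\varepsilon)$. Moreover, every optimal solution $x_B$ of the relaxation satisfies
$$\psi^S(x_B)\ge\psi^M(x_B)\ge\eta(\varepsilon,B).\tag{1}$$

Our lower bounds rest on the following observation, in the spirit of the resisting oracles of [17]. Suppose that an operator $G'$ agrees with $G$ on $B$, and that $x'\in C$ satisfies $\langle G'(y),x'-y\rangle\le\varepsilon$ for all $y\in C$. Then $x'$ is feasible for the relaxation, so that
$$\eta(\varepsilon,B)\ge\min\{\psi^M(x)\mid x\in C,\ f(x)\le f(x')\}.\tag{2}$$

Our upper bounds use convex combinations of cuts, which also underlie the accuracy certificates of [18]. *Weights* are nonnegative numbers with sum one. Given points $y_i\in C$ and weights $\lambda_i$, set
$$\ell(x)=\sum_i\lambda_i\langle G(y_i),x-y_i\rangle,\qquad \bar y=\sum_i\lambda_iy_i,\qquad V=\sum_{i<j}\lambda_i\lambda_j\langle G(y_i)-G(y_j),y_i-y_j\rangle.\tag{3}$$
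Monotonicity gives $V\ge0$, and expanding the last sum gives $\ell(\bar y)=-V$.

The next statement is the classical reduction to $n$ constraints [10, 11], in the form we need.

**Proposition 1.** *Let (A1)–(A3) hold and let $f$ be $\mu$-strongly convex, where $\mu=0$ is allowed. Let $\eta>0$ satisfy $v(\eta)>\min_Cf$, and let $x^*$ be optimal for the problem defining $v(\eta)$. Then there are $\rho>0$, points $y_1,\dots,y_n\in C$ and weights $\lambda_1,\dots,\lambda_n$ such that $\langle G(y_i),x^*-y_i\rangle=\eta$ for all $i$ and*
$$f(x)\ge v(\eta)+\rho\,(\eta-\ell(x))+\tfrac\mu2\|x-x^*\|^2\qquad\forall x\in C.\tag{4}$$

*Proof.* A zero of $\psi^M$ in $C$ is a Slater point. Hence there are $\xi\in\partial f(x^*)$, $g\in\partial\psi^M(x^*)$ and $\rho_0\ge0$ with $\rho_0(\psi^M(x^*)-\eta)=0$ and $\langle\xi+\rho_0g,x-x^*\rangle\ge0$ on $C$. Since $x^*$ does not minimize $f$ over $C$, we have $\rho_0g\ne0$. Thus $\psi^M(x^*)=\eta$ and
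$$\partial\psi^M(x^*)=\operatorname{conv}\{G(y)\mid y\in C,\ \langle G(y),x^*-y\rangle=\eta\}.$$
Carathéodory's theorem for cones gives $\rho_0g=\rho\sum_{i=1}^n\lambda_iG(y_i)$ with $\rho>0$ and points $y_i$ of this kind. Therefore $\langle\xi,x-x^*\rangle\ge\rho(\eta-\ell(x))$ on $C$, and (4) follows from the subgradient inequality for $f$. ∎

If $v(\eta)=\min_Cf$, then $\eta(\varepsilon,B)\le\eta$ for every $B$. We leave out this trivial case whenever Proposition 1 is applied. In the other case, (4) shows that $\eta(\varepsilon,B)\le\eta$ as soon as
$$x\in C,\quad\psi^M_B(x)\le\varepsilon\quad\Longrightarrow\quad\ell(x)\le\eta.\tag{5}$$
Taking $\eta=\varepsilon$ and $B=\{y_1,\dots,y_n\}$ gives $\eta_n(\varepsilon)\le\varepsilon$. If $G$ is affine, then $\langle G(\bar y),x-\bar y\rangle=\ell(x)+V$, and $B=\{\bar y\}$ gives $\eta_1(\varepsilon)\le\varepsilon$.

### 2.2. Aggregating cuts

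When $G$ is not affine, the cut at $\bar y$ need not imply any useful bound on $\ell$. The cut at a solution of a perturbed variational inequality does. The quantity $V$ is familiar from the transportation formula for enlargements of monotone operators [19], and solutions of perturbed inclusions are also used as test points in Carlier's inequality (see [20]).

**Proposition 2.** *Let (A1) and (A3) hold, let $\ell$ and $V$ be as in (3), and let $\varepsilon,W>0$ with $W\ge V$. Then there is $z\in C$ such that*
$$x\in C,\quad\langle G(z),x-z\rangle\le\varepsilon\quad\Longrightarrow\quad\ell(x)\le\varepsilon+2\sqrt{W\varepsilon}.$$

*Proof.* Define $s\in(0,1)$ by $s/(1-s)=\sqrt{\varepsilon/W}$. Let $z$ solve the variational inequality on $C$ with the operator $G-s\sum_i\lambda_iG(y_i)$, that is,
$$s\,(\ell(x)-\ell(z))\le\langle G(z),x-z\rangle\qquad\forall x\in C.\tag{6}$$
Monotonicity and (6) at $x=\bar y$ give
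$$\ell(z)\le\sum_i\lambda_i\langle G(z),z-y_i\rangle=\langle G(z),z-\bar y\rangle\le s\,(\ell(z)+V).$$
Hence $\ell(z)\le sW/(1-s)=\sqrt{W\varepsilon}$. If $x\in C$ satisfies the cut at $z$, then (6) yields $\ell(x)\le\varepsilon/s+\ell(z)\le\varepsilon+2\sqrt{W\varepsilon}$. ∎

## 3. Exact worst-case inexactness

Throughout this section $\Lambda>0$ is a constant such that
$$\langle G(x)-G(y),x-y\rangle\le\Lambda\qquad\forall x,y\in C.\tag{7}$$
Every instance admits such a constant, and $\Lambda=LD^2$ works in the Lipschitz case. For $1\le m\le n$, define
$$E_{m,n}=\varepsilon+\frac{\sqrt{2(n-m)(n-m+1)\Lambda\varepsilon}}{n}.$$

**Theorem 3.** *Let (A1)–(A3) and (7) hold. Then $\eta_m(\varepsilon)\le E_{m,n}$ for all $\varepsilon>0$ and $1\le m\le n$.*

*Proof.* The case $m=n$ was settled above, so let $k=n-m\ge1$. Apply Proposition 1 with $\eta=E_{m,n}$ and order the points so that $\lambda_1\ge\dots\ge\lambda_n$. The last $k+1$ weights have sum $\kappa\le(k+1)/n$. If $\kappa=0$, then $B=\{y_1,\dots,y_m\}$ satisfies (5).

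Otherwise, consider $y_m,\dots,y_n$ with the weights $\lambda_i/\kappa$. The corresponding quantity $V$ is at most
$$\frac\Lambda2\Big(1-\sum_{i\ge m}\frac{\lambda_i^2}{\kappa^2}\Big)\le\frac{\Lambda k}{2(k+1)}=:W.$$
Let $z$ be the point that Proposition 2 provides for this group, and let $B=\{y_1,\dots,y_{m-1},z\}$. Every $x\in C$ with $\psi^M_B(x)\le\varepsilon$ satisfies
$$\ell(x)\le(1-\kappa)\varepsilon+\kappa\big(\varepsilon+2\sqrt{W\varepsilon}\big)\le E_{m,n},$$
which is (5). ∎

We now construct instances that match this bound. Let $e_i$ be the coordinate vectors, $\mathbf 1$ the vector of ones and $\mathbf 1_S$ the indicator vector of an index set $S$. For nonempty $S\subseteq\{1,\dots,n\}$ and $\alpha\in\mathbb R^n$, put
$$\sigma(\alpha)=\sum_i\alpha_i,\qquad h_S(\alpha)=\max_{i\in S}\alpha_i,\qquad F_S(\alpha)=\alpha+\big(\sigma(\alpha)-2h_S(\alpha)\big)\mathbf 1,$$
and
$$q_S(\alpha)=\langle F_S(\alpha),\alpha\rangle=\big(\sigma(\alpha)-h_S(\alpha)\big)^2+\|\alpha\|^2-h_S(\alpha)^2\ge0.\tag{8}$$
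Fix $\delta\in(0,1)$. On the simplex $P=\{\alpha\ge0\mid\sigma(\alpha)\le1-\delta\}$, define
$$H_S(\alpha)=F_S(\alpha)+\frac{q_S(\alpha)}{1-\sigma(\alpha)}\mathbf 1+\frac\delta4\alpha .$$
The middle term comes from a projective change of variables, modelled on the projective invariance of infinitesimal rigidity (see [21]). Our operators are the inverses of $H_S+N_P$, where $N_P$ is the normal cone of $P$.

**Proposition 4.** *Let $n\ge2$ and $C=\operatorname{conv}\big([-1,0]^n\cup[0,\frac14]^n\big)$. For each $y\in\mathbb R^n$ there is exactly one $\alpha=:G_S(y)$ in $P$ such that*
$$\langle H_S(\alpha)-y,\beta-\alpha\rangle\ge0\qquad\forall\beta\in P.\tag{9}$$
*The operator $G_S$ is monotone and Lipschitz on $\mathbb R^n$, and it satisfies (7) with $\Lambda=2$. Moreover, $\alpha=G_S(y)$ satisfies*
$$\langle\alpha,y\rangle\ge\frac{q_S(\alpha)}{1-\sigma(\alpha)}.\tag{10}$$

*Proof.* Given $\alpha,\alpha'\in\mathbb R^n$, let $d=h_S(\alpha)-h_S(\alpha')$. Since $|d|\le\|\alpha-\alpha'\|$,
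$$\langle F_S(\alpha)-F_S(\alpha'),\alpha-\alpha'\rangle=\big(\sigma(\alpha-\alpha')-d\big)^2+\|\alpha-\alpha'\|^2-d^2\ge0 .$$
So $F_S$ is monotone. It is also positively homogeneous. For $\alpha,\alpha'\in P$, put $t=1-\sigma(\alpha)$ and $t'=1-\sigma(\alpha')$. Then
$$\begin{aligned}
&\langle H_S(\alpha)-H_S(\alpha'),\alpha-\alpha'\rangle-\tfrac\delta4\|\alpha-\alpha'\|^2\\
&\qquad=\frac{t'}{t}q_S(\alpha)+\frac t{t'}q_S(\alpha')-\langle F_S(\alpha),\alpha'\rangle-\langle F_S(\alpha'),\alpha\rangle\\
&\qquad=tt'\Big\langle F_S\Big(\frac\alpha t\Big)-F_S\Big(\frac{\alpha'}{t'}\Big),\frac\alpha t-\frac{\alpha'}{t'}\Big\rangle\ge0 .
\end{aligned}$$
Hence $H_S$ is continuous and strongly monotone on $P$, and (9) has a unique solution. Adding the inequalities (9) for $y$ and $y'$ gives
$$\langle G_S(y)-G_S(y'),y-y'\rangle\ge\tfrac\delta4\|G_S(y)-G_S(y')\|^2,$$
so $G_S$ is monotone and Lipschitz. Taking $\beta=0$ in (9) gives $\langle\alpha,y\rangle\ge\langle H_S(\alpha),\alpha\rangle$, which implies (10).

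To prove (7), it is enough to show that $\langle G_S(y),y-y'\rangle\le1$ for all $y,y'\in C$. Let $\alpha=G_S(y)$; we may assume $\alpha\neq0$. By the definition of $C$, there is $\tau\in[0,1]$ such that all coordinates of $y$ lie in $[\tau-1,\tau/4]$. By (9),
$$y=H_S(\alpha)+\nu\mathbf 1-\pi\quad\text{for some }\nu\ge0\text{ and }\pi\in\mathbb R^n_+\text{ with }\langle\pi,\alpha\rangle=0.$$
Let $\alpha_i$ be a largest coordinate of $\alpha$ and take any $j\ne i$. Then $\pi_i=0$ and $h_S(\alpha)\le\alpha_i$, so
$$y_i\ge\sigma(\alpha)-\alpha_i,\qquad y_i-y_j\ge\alpha_i-\alpha_j\ge2\alpha_i-\sigma(\alpha).$$
Twice the first inequality plus the second gives $\sigma(\alpha)\le3y_i-y_j\le1-\tau/4$. Since $y'\ge-\mathbf 1$, we obtain $\langle\alpha,y-y'\rangle\le(1+\tau/4)\,\sigma(\alpha)\le1$. ∎

**Theorem 5.** *Let $1\le m<n$ and $0<\varepsilon\le\Lambda/400$. The supremum of $\eta_m(\varepsilon)$ over the instances in $\mathbb R^n$ that satisfy (7) equals $E_{m,n}$. It does not change if $f$ is required to be linear and $C$ to be a polytope.*

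*Proof.* By Theorem 3, only the lower bound has to be proved. Multiplying $G$ and $\varepsilon$ by the same constant, we may assume $\Lambda=2$ and $\varepsilon\le1/200$. Take $C$ as in Proposition 4, $G=G_{\{1,\dots,n\}}$ and $f(x)=-\sigma(x)/n$. Put
$$k=n-m,\qquad\theta=2\sqrt{\varepsilon(1+1/k)},$$
so that $E_{m,n}=\varepsilon+\theta k/n$ and $\varepsilon+\theta\le1/4$.

We first bound $\psi^M$ from below. The points
$$y^i=H_{\{1,\dots,n\}}\big((1-\delta)e_i\big)=(1-\delta)(e_i-\mathbf 1)+\delta\,\frac{1-\delta}4e_i$$
belong to $C$ and satisfy $G(y^i)=(1-\delta)e_i$. Hence $\langle G(y^i),x-y^i\rangle\ge(1-\delta)x_i-\delta$. Averaging over $i$ gives
$$\psi^M(x)\ge-(1-\delta)f(x)-\delta.\tag{11}$$

Now let $B$ be any set of at most $m$ cuts. For each $y\in B$, choose the index of a largest coordinate of $G(y)$, and let $S$ be a set of exactly $m$ indices containing the chosen ones. Then $H_S$ and $H_{\{1,\dots,n\}}$ coincide at $G(y)$ for every $y\in B$. By (9), $G_S$ agrees with $G$ on $B$.

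Consider the point $x^S=\varepsilon\mathbf 1+\theta(\mathbf 1-\mathbf 1_S)\in C$. Given $y\in C$, let $\alpha=G_S(y)$ and $b=\sum_{i\notin S}\alpha_i$. Since $\alpha\ge0$, we have
$$\sigma(\alpha)-h_S(\alpha)\ge b,\qquad\|\alpha\|^2-h_S(\alpha)^2\ge\sum_{i\notin S}\alpha_i^2\ge b^2/k.$$
Thus $q_S(\alpha)\ge(1+1/k)b^2$ by (8). Using (10) and then maximizing over $b$, we get
$$\langle G_S(y),x^S-y\rangle\le\varepsilon\sigma(\alpha)+\theta b-\frac{(1+1/k)b^2}{1-\sigma(\alpha)}\le\varepsilon\sigma(\alpha)+\frac{\theta^2(1-\sigma(\alpha))}{4(1+1/k)}=\varepsilon .$$
Since $f(x^S)=-E_{m,n}$, inequalities (2) and (11) give $\eta(\varepsilon,B)\ge(1-\delta)E_{m,n}-\delta$. This holds for every $B$, and $\delta$ can be arbitrarily small. ∎

In particular, the loss of order $\sqrt\varepsilon$ persists up to the last cut: the worst-case excess over $\varepsilon$ is $2\sqrt{\Lambda\varepsilon}/n$ with $n-1$ cuts, and zero with $n$ cuts.

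## 4. Lipschitz operators

The Lipschitz bound $4/\delta$ of the operators above deteriorates as $\delta\downarrow0$, so different examples are needed under the following assumption.

* **(A4)** $G$ is $L$-Lipschitz and the diameter of $C$ is at most $D$.

For $c,t>0$, replacing $(C,f,G,\varepsilon)$ by $(tC,\ t^2f(\cdot/t),\ cG(\cdot/t),\ ct\varepsilon)$ multiplies $D$ by $t$, $L$ by $c/t$, and both $LD^2$ and $\eta_m$ by $ct$. It is therefore enough to prove lower bounds for one pair $(L,D)$.

### 4.1. Convex objective functions

We need an approximate Carathéodory theorem. Estimates of this form are well known [12, 13, 14]. We include a short proof, based on the pairwise rounding of [22].

**Proposition 6.** *Let $g_1,\dots,g_n$ be vectors with pairwise distances at most $R$, let $\lambda_i$ be weights and let $1\le m\le n$. There are weights $\hat\lambda_i$, at most $m$ of them positive, such that $d=\sum_i(\hat\lambda_i-\lambda_i)g_i$ satisfies $\|d\|^2\le R^2(1/m-1/n)$.*

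*Proof.* Start from $\hat\lambda=\lambda$. If $j>m$ weights are positive, the two smallest positive ones satisfy $\hat\lambda_a+\hat\lambda_b\le2/j$, hence $\hat\lambda_a\hat\lambda_b\le1/j^2$. Give their whole sum to $a$ or to $b$, with probabilities proportional to $\hat\lambda_a$ and $\hat\lambda_b$. The change in $d$ has mean zero and mean squared norm $\hat\lambda_a\hat\lambda_b\|g_a-g_b\|^2$. So one of the two choices increases $\|d\|^2$ by at most $R^2/j^2$. Repeat this step and use $\sum_{j=m+1}^nj^{-2}\le1/m-1/n$. ∎

Under (A4), apply this to the vectors $G(y_i)$ of Proposition 1 and let $B=\{y_i\mid\hat\lambda_i>0\}$. All these cuts take the value $\eta$ at $x^*$. Hence every $x$ with $\psi^M_B(x)\le\varepsilon$ satisfies
$$\ell(x)+\langle d,x-x^*\rangle=\sum_i\hat\lambda_i\langle G(y_i),x-y_i\rangle\le\varepsilon,\qquad\text{where }\|d\|^2\le L^2D^2\Big(\frac1m-\frac1n\Big).\tag{12}$$

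The examples of this section are built from the operators
$$T_S(r,z)=\big(r-2h_S(z^+),\ z^+\big),\qquad(r,z)\in\mathbb R\times\mathbb R^N,$$
where $\emptyset\ne S\subseteq\{1,\dots,N\}$ and $z^+$ is the componentwise positive part. Write $T=T_{\{1,\dots,N\}}$. We use three facts.

**(i)** *Each $T_S$ is $3$-Lipschitz and monotone.* The Lipschitz bound follows from the triangle inequality. With $\omega=h_S(z^+)-h_S(z'^+)$, we also have
$$\langle T_S(r,z)-T_S(r',z'),(r-r',z-z')\rangle\ge(r-r'-\omega)^2+\|z^+-z'^+\|^2-\omega^2\ge0.$$

**(ii)** *Given at most $m\le N$ points, there is $S$ with $|S|=m$ such that $T_S=T$ at these points.* It suffices that $S$ contain, for each point, the index of a largest coordinate of $z^+$.

**(iii)** *Let $0\le\theta\le a$, $\tau\in[0,1]$, $r=1-\tau-\tau a$ and $z\le(1-\tau)\mathbf 1$. Then*
$$\big\langle T_S(r,z),\ (-a,-\theta\mathbf 1_S)-(r,z)\big\rangle\le\max\{a-\theta,\ a^2\}.$$
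Indeed, $h=h_S(z^+)$ satisfies $h\le1-\tau$ and $h-r\le\tau a$, and the left-hand side is at most
$$(2h-r)(a+r)-\theta h-h^2=(a-\theta)h+a(h-r)-(h-r)^2\le(1-\tau)(a-\theta)+\tau a^2 .$$

**Theorem 7.** *Let $1\le m<n$, $\varepsilon>0$ and*
$$\Delta_{m,n}=\min\Big\{2\,\frac{n-m}n\,D\sqrt{L\varepsilon},\ \ LD^2\sqrt{\frac{n-m}{mn}}\Big\}.$$

*(a) Every instance in $\mathbb R^n$ satisfying (A4) has $\eta_m(\varepsilon)\le\varepsilon+\Delta_{m,n}$.*

*(b) If $\varepsilon\le LD^2/108$, some instance in $\mathbb R^n$ satisfying (A4), with $f$ linear and $C$ a polytope, has $\eta_m(\varepsilon)\ge\varepsilon+\Delta_{m,n}/27$.*

*Proof.* Let $k=n-m$.

(a) The first bound follows from Theorem 3 with $\Lambda=LD^2$, since $2k(k+1)\le4k^2$. For the second, apply Proposition 1 with $\eta=\varepsilon+LD^2\sqrt{k/(mn)}$. Then (12) implies (5).

(b) We may assume $L=D=3$, so that $\varepsilon\le1/4$. Put
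$$N=n,\qquad\theta=\min\Big\{\frac{\sqrt\varepsilon}2,\sqrt{\frac n{mk}}\Big\},\qquad a=\varepsilon+\theta\le\sqrt\varepsilon .$$
We first work in $\mathbb R\times\mathbb R^n$, with $G=T$ and $f(r,z)=r-\sigma(z)/n$. Let $C$ be the convex hull of the points
$$y^i=\Big(1,\ e_i-\frac{\theta m}n(\mathbf 1-e_i)\Big)\quad(1\le i\le n),\qquad x^S=(-a,-\theta\mathbf 1_S)\quad(|S|=m).$$
Their first coordinates lie in $[-1/2,1]$. The distance of their $z$-components from $-(\theta m/n)\mathbf 1$ is $1+\theta m/n\le5/4$ for $y^i$, and $\theta\sqrt{mk/n}\le1$ for $x^S$. Hence the squared diameter of $C$ is at most $9/4+25/4<9$.

Since $T(y^i)=(-1,e_i)$, the cut at $y^i$ takes the value $z_i-r$ at $(r,z)$. Averaging over $i$ gives $\psi^M\ge-f$.

Let $B$ be a set of at most $m$ cuts and choose $S$ by (ii). Every $y=(r,z)\in C$ satisfies the conditions of (iii), with $1-\tau$ equal to the total weight of the points $y^i$ in a convex representation of $y$. Therefore
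$$\langle T_S(y),x^S-y\rangle\le\max\{a-\theta,a^2\}=\varepsilon\qquad\forall y\in C.$$
By (2),
$$\eta(\varepsilon,B)\ge-f(x^S)=\varepsilon+\frac{\theta k}n=\varepsilon+\min\Big\{\frac{k\sqrt\varepsilon}{2n},\sqrt{\frac k{mn}}\Big\}\ge\varepsilon+\frac{\Delta_{m,n}}{27}.$$

It remains to remove one dimension. The pair $(r,\sigma(z))$ takes only two values on the points generating $C$, so $C$ lies in an affine hyperplane. Identify this hyperplane isometrically with $\mathbb R^n$, and compose the operators with the orthogonal projection onto its direction space. This preserves monotonicity, the Lipschitz bound and the values of all the cuts on $C$. ∎

### 4.2. Strongly convex objective functions

The first test problem in [4] has a strongly convex quadratic objective. Strong convexity changes the answer, because (4) prevents the multiplier $\rho$ and the quantity $V$ from being large together. When $V$ is small, the cuts can be aggregated. When $\rho$ is small, the quadratic term in (4) absorbs the error $d$ in (12). Let
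$$\Omega=\max_Cf-\min_Cf,\qquad\bar G=\max_{y\in C}\|G(y)\|,\qquad M(\varepsilon,\Delta)=\frac{L^2D^4\,\varepsilon}{\Delta(\Delta+2\varepsilon)^2}.$$

**Theorem 8.** *Let $\varepsilon,\Delta>0$ and let $m$ be a positive integer.*

*(a) Let (A1)–(A4) hold and let $f$ be $\mu$-strongly convex with $\mu>0$. If $m\ge\frac{2\Omega}{\mu D^2}M(\varepsilon,\Delta)$, then $\eta_m(\varepsilon)\le\varepsilon+\Delta$.*

*(b) Let $\varepsilon\le LD^2/144$, $\Delta\le D\sqrt{L\varepsilon}/24$ and $m\le M(\varepsilon,\Delta)/144^2$. Then some instance in $\mathbb R^{32m+1}$ satisfying (A4) has $\eta_m(\varepsilon)>\varepsilon+\Delta$. In this instance $f$ is the squared distance from a point, so that $\mu=2$, and $\Omega\le\mu D^2$, $\bar G\le LD$.*

*Proof.* (a) We may assume $m<n$. Apply Proposition 1 with $\eta=\varepsilon+\Delta$ and let $W=\Delta^2/(4\varepsilon)$. If $V\le W$, Proposition 2 provides a single cut satisfying (5).

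Otherwise $\eta+V\ge(\Delta+2\varepsilon)^2/(4\varepsilon)$. Inequality (4) at $x=\bar y$ gives $\rho(\eta+V)\le\Omega$. For $B$ and $d$ as in (12), we thus have
$$\rho\|d\|^2\le\frac{4\varepsilon\Omega}{(\Delta+2\varepsilon)^2}\cdot\frac{L^2D^2}m\le2\mu\Delta .$$
By (4) and (12), every $x\in C$ with $\psi^M_B(x)\le\varepsilon$ satisfies
$$f(x)-v(\eta)\ge\rho\Delta+\rho\langle d,x-x^*\rangle+\frac\mu2\|x-x^*\|^2\ge\rho\Delta-\frac{\rho^2\|d\|^2}{2\mu}\ge0.$$
Hence $v_B(\varepsilon)\ge v(\eta)$.

(b) We may assume $L=4$ and $D=3$, so that $\varepsilon\le1/4$ and $\Delta\le\sqrt\varepsilon/4$. Put
$$N=16m,\qquad\gamma=\frac{(\varepsilon+2\Delta)^2}\varepsilon,\qquad a=\frac\varepsilon{\varepsilon+2\Delta},\qquad\theta=\frac{2\Delta}\gamma .$$
Then $4\Delta\le\gamma\le1$, $a\le1$, $\gamma a=\varepsilon+2\Delta$ and $\gamma(a-\theta)=\gamma a^2=\varepsilon$. The assumption on $m$ gives
$$m\le\frac\varepsilon{16\Delta(\Delta+2\varepsilon)^2}<\frac1{4\gamma\Delta}.\tag{13}$$

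In the variables $(r,z,w)\in\mathbb R\times\mathbb R^N\times\mathbb R^N$, define
$$C=\operatorname{conv}\{(-a,0),(1,e_1),\dots,(1,e_N)\}\times\{w\mid\|w\|\le1\},$$
$$\widetilde T_S(r,z,w)=\big(\gamma T_S(r,z),\,0\big)+(0,-w,z),\qquad f(r,z,w)=(r+a+1)^2+\|z\|^2+\|w\|^2,$$
and let $G=\widetilde T_{\{1,\dots,N\}}$. The second term of $\widetilde T_S$ is skew-symmetric, so $\widetilde T_S$ is monotone and $4$-Lipschitz by (i). The squared diameter of $C$ is at most $5+4$. Moreover $1\le f\le11$ on $C$, and $\bar G\le4\sqrt3$ because $G(0)=0$. Thus the instance belongs to the stated class.

Let $B$ be a set of at most $m$ cuts and choose $S$ by (ii), so that $\widetilde T_S=G$ on $B$. The point $x^S=(-a,0,-2\Delta\mathbf 1_S)$ belongs to $C$, since $4\Delta^2m<\Delta/\gamma\le1$ by (13). Every $y=(r,z,w)\in C$ has $z\ge0$ and satisfies the conditions of (iii). The terms containing $w$ cancel in the following product, and we obtain
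$$\langle\widetilde T_S(y),x^S-y\rangle=\gamma\big\langle T_S(r,z),(-a,-\theta\mathbf 1_S)-(r,z)\big\rangle\le\gamma\max\{a-\theta,a^2\}=\varepsilon .$$

Finally, let $x=(r,z,w)\in C$ satisfy $f(x)\le f(x^S)=1+4\Delta^2m$. Since $r+a\ge0$ and $f(x)\ge1+2(r+a)+\|w\|^2$, we have $r+a\le2\Delta^2m$ and $\|w\|\le2\Delta\sqrt m$. The cut at $(1,e_i,0)$ takes the value $\gamma(z_i-r)+w_i\ge-\gamma r+w_i$ at $x$. Averaging over $i$ gives
$$\psi^M(x)\ge-\gamma r-\frac{\|w\|}{\sqrt N}\ge\varepsilon+2\Delta-2\gamma\Delta^2m-\frac\Delta2 .$$
The right-hand side does not depend on $B$ and exceeds $\varepsilon+\Delta$ by (13). The claim follows from (2). ∎

Consider the class with $\Omega\le\mu D^2$, unrestricted dimension and small $\varepsilon/(LD^2)$. Up to absolute constants, the worst-case excess over $\varepsilon$ stays at $D\sqrt{L\varepsilon}$ until $m$ reaches $LD^2/\varepsilon$. It then decreases as $(L^2D^4\varepsilon/m)^{1/3}$ until $m$ reaches $(LD^2/\varepsilon)^2$, and as $L^2D^4/(\varepsilon m)$ afterwards.

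## 5. Algorithms

By a *cutting plane algorithm* we mean any procedure whose iterate $x_j$, $j=0,1,\dots$, solves a relaxation with at most $j+1$ cuts. The cuts may be chosen with complete knowledge of the instance. Algorithms 1–3 of [4] are of this kind, because their iterates minimize the penalized function and satisfy the current cuts.

**Corollary 9.** *Let $0<\varepsilon\le LD^2/108$ and $1\le m\le\min\{n/2,\ LD^2/\varepsilon\}$. There is an instance in $\mathbb R^n$ satisfying (A4) on which every cutting plane algorithm has*
$$\psi^S(x_j)\ge\psi^M(x_j)\ge\varepsilon+\frac{D\sqrt{L\varepsilon}}{39},\qquad j=0,\dots,m-1.$$

*Proof.* The assumptions give $\Delta_{m,n}\ge D\sqrt{L\varepsilon/2}$, and $27\sqrt2<39$. Apply Theorem 7(b) and (1). ∎

Algorithm 1 of [4] stops if $\psi^M(x_j)\le\varepsilon$. Otherwise it keeps the previous cuts and adds one with $\langle G(y_{j+1}),x_j-y_{j+1}\rangle>\psi^M(x_j)-\delta_j$, where $\delta_j>0$ is a tolerance. For the class and accuracy below, no rule uses fewer cuts in the worst case, apart from a constant factor. The upper estimate is the usual telescoping argument for outer approximations (compare [23]); the lower estimate is the new part.

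**Corollary 10.** *Let $0<\varepsilon\le LD^2/576$. Consider the instances of any dimension that satisfy (A4) and $\bar G\le LD$, and whose objective is $\mu$-strongly convex with $\mu>0$ and $\Omega\le\mu D^2$.*

*(a) On each of them, Algorithm 1 of [4] with $\delta_j\le\varepsilon/2$ finds an iterate with $\psi^M(x_j)\le2\varepsilon$ using at most $1+8(LD^2/\varepsilon)^2$ cuts.*

*(b) On one of them, every cutting plane algorithm needs more than $\big(LD^2/(432\varepsilon)\big)^2$ cuts to find such an iterate.*

*Proof.* (a) Suppose $\psi^M(x_j)>2\varepsilon$. Since $x_{j+1}$ satisfies the new cut, we have $\langle G(y_{j+1}),x_j-x_{j+1}\rangle>\varepsilon/2$, so $\|x_{j+1}-x_j\|\ge\varepsilon/(2LD)$. The point $x_{j+1}$ is feasible for the relaxation solved by $x_j$. Strong convexity therefore gives
$$f(x_{j+1})-f(x_j)\ge\frac\mu2\|x_{j+1}-x_j\|^2\ge\frac{\mu\varepsilon^2}{8L^2D^2}.$$
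As $\Omega\le\mu D^2$, this happens at most $8(LD^2/\varepsilon)^2$ times.

(b) Apply Theorem 8(b) with $\Delta=\varepsilon$ and $m=\lfloor(LD^2/(432\varepsilon))^2\rfloor$, and use (1). ∎

**Remark 1.** The lower bounds do not depend on the values of $G$ being used in the form of cuts. In each construction, the values of $G$ at any $m$ points are shared by an operator of the same class ($G_S$, $T_S$ or $\widetilde T_S$) for which $x^S$ is feasible for the full inexact problem. Hence these $m$ values cannot certify any lower bound on $v(\varepsilon)$ greater than $f(x^S)$.

## Conclusions

One cut reproduces the optimal value of the inexact bilevel problem when the operator is affine, and $n$ cuts do so for every continuous monotone operator. We have computed the exact worst-case loss in between, for small $\varepsilon/\Lambda$, and its order under Lipschitz continuity. A loss of order $D\sqrt{L\varepsilon}$ therefore belongs to the polyhedral approximation itself as long as there are at most $\min\{n/2,LD^2/\varepsilon\}$ cuts. A better line search, or even the exact evaluation of the Minty gap function, cannot remove it.

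The cuts behind Theorems 3, 7(a) and 8(a) are built from an optimal solution and its multipliers. We do not know whether an implementable rule achieves those bounds with a comparable number of cuts. The exact constant in the Lipschitz case is also open. Finally, our examples are not gradient maps, and smaller bounds may hold when the lower level is a convex optimization problem.

## References

[1] H.D. Kaushik, F. Yousefian, A method with convergence rates for optimization problems with variational inequality constraints, SIAM J. Optim. 31 (2021) 2171–2198.

[2] S. Samadi, F. Yousefian, Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities, SIAM J. Optim. 35 (2025) 369–399.

[3] G. Bigi, L. Lampariello, S. Sagratella, Combining approximation and exact penalty in hierarchical programming, Optimization 71 (2022) 2403–2419.

[4] G. Bigi, R. Tomassini, Approximation and exact penalization in simple bilevel variational problems, arXiv:2510.18682.

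[5] G. Bigi, R. Tomassini, Exact penalty methods with adaptive discretization for nonsmooth semi-infinite optimization, arXiv:2611.03920.

[6] S. Nguyen, C. Dupuis, An efficient method for computing traffic equilibria in networks with asymmetric transportation costs, Transp. Sci. 18 (1984) 185–202.

[7] Y. Nesterov, Introductory Lectures on Convex Optimization, Kluwer, 2004.

[8] A. Oustry, M. Cerulli, Convex semi-infinite programming algorithms with inexact separation oracles, arXiv:2307.14181.

[9] E.M. Turan, J. Jäschke, R. Kannan, Bounding-focused discretization methods for the global optimization of nonconvex semi-infinite programs, arXiv:2303.00219.

[10] V.L. Levin, Application of E. Helly's theorem to convex programming, problems of best approximation and related questions, Math. USSR Sb. 8 (1969) 235–247.

[11] J.M. Borwein, Direct theorems in semi-infinite convex programming, Math. Program. 21 (1981) 301–318.

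[12] G. Pisier, Remarques sur un résultat non publié de B. Maurey, Séminaire d'Analyse Fonctionnelle 1980–1981, exposé 5, École Polytechnique.

[13] I. Bárány, Z. Füredi, Computing the volume is difficult, Discrete Comput. Geom. 2 (1987) 319–326.

[14] K. Adiprasito, I. Bárány, N.H. Mustafa, T. Terpai, Theorems of Carathéodory, Helly, and Tverberg without dimension, arXiv:1806.08725.

[15] V. Mirrokni, R. Paes Leme, A. Vladu, S.C. Wong, Tight bounds for approximate Carathéodory and beyond, arXiv:1512.08602.

[16] F. Facchinei, J.-S. Pang, Finite-Dimensional Variational Inequalities and Complementarity Problems, Springer, 2003.

[17] A.S. Nemirovsky, D.B. Yudin, Problem Complexity and Method Efficiency in Optimization, Wiley, 1983.

[18] A. Nemirovski, S. Onn, U.G. Rothblum, Accuracy certificates for computational problems with convex structure, Math. Oper. Res. 35 (2010) 52–78.

[19] R.S. Burachik, C.A. Sagastizábal, B.F. Svaiter, ε-enlargements of maximal monotone operators: theory and applications, in: Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods, Kluwer, 1999, pp. 25–43.

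[20] H.H. Bauschke, S. Singh, X. Wang, On Carlier's inequality, arXiv:2206.14872.

[21] I. Izmestiev, Projective background of the infinitesimal rigidity of frameworks, Geom. Dedicata 140 (2009) 183–203.

[22] J.-C. Deville, Y. Tillé, Unequal probability sampling without replacement through a splitting method, Biometrika 85 (1998) 89–101.

[23] A. Beck, S. Sabach, A first order method for finding minimal norm-like solutions of convex optimization problems, Math. Program. 147 (2014) 25–46.
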